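# Lower Bounds for Branch-and-Bound and Sum-of-Squares Verification of Randomly Quantized Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit-exact verification of quantized neural networks scales far worse than verification of their real-valued idealizations, although the two problems have the same worst-case complexity when all numbers are written out. We prove an unconditional separation for proofs that combine convex branching with sums of squares from translation-invariant function spaces. This class contains branch-and-bound with linear, multi-neuron and Lasserre bounds.

We consider dense networks with one hidden layer, $n$ inputs and $m=\mathrm{poly}(n)$ neurons. Their bounded integer weights are independent and non-degenerate, as in stochastic rounding of a trained matrix. On input balls of radius $8d^8$, where $d$ ranges from $\log^3 m$ to a small multiple of $n$, with high probability no proof of size $\exp(o(d/\log m))$ improves on the bound that treats every rounding error as adversarial. This holds up to $o(1)$ and the fraction of neurons near a breakpoint. For wide random networks we obtain true specifications with polynomial-size proofs under real arithmetic, whose quantized versions need superpolynomial size at $\Theta(\log\log n)$ bits and size $\exp(\Omega(n/\log n))$ at $\Theta(\log n)$ bits.

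## Introduction

A neural network is usually quantized before it is deployed on a small device. Its weights become short integers, and every neuron rounds its result to a few bits (Jacob et al. 2018). A proof about the real-valued network says nothing definite about the deployed one (Giacobbe, Henzinger, and Lechner 2020). This has led to verifiers that model rounding exactly, and they handle much smaller networks than their real-valued counterparts.

Henzinger, Lechner, and Žikelić (2021) asked whether this gap is inherent. They proved PSPACE-hardness, using bit-vector specifications and exponentially long words. Alsmann, Lange, and Sälzer (2026) showed that reachability is NP-complete once the quantized numbers are written out, just as it is over the reals. Worst-case complexity therefore does not explain the gap for short words and linear specifications.

There is a cheap way to account for rounding: let every neuron err by half a step in the least favorable direction. We call the result the *first-order bound*. It is very pessimistic for a wide network, because one input cannot align the errors of all neurons. A bit-exact encoding contains all the information needed to prove that the errors cancel. The question is whether a verifier can use it.

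In this paper, we show that a broad class of proofs cannot, already for one hidden layer. The class allows any cover of the input region by convex sets, with a sum-of-squares proof on each set. Theorem 1 states that, for independent non-degenerate weights and away from the breakpoints of the activation, small proofs cannot beat the first-order bound. Under a spectral norm bound on the weights they attain it. The weight distribution may be centered at a trained matrix, and the statement holds simultaneously for all biases, readouts and reference inputs.

We then separate the two semantics. For wide random networks, Theorem 3 gives a linear specification that holds under both. It has a short proof under real arithmetic and only long proofs under quantization. For adversarial robustness of these networks, Corollary 4 locates the transition between long and short proofs at $\frac12\log_2 m$ bits.

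The main difficulty is that a proof may use arbitrary functions of dense integer sums, with coefficients of unlimited size, and needs to be valid only on a bounded region. We overcome it with a filter that localizes the Fourier spectrum of such functions using only translation invariance and a dimension count.

We first give the background and define the class of proofs. We then state the lower bound and the separation. Complete proofs are in the appendix.

## Background and Related work

A network $f$ has weights $W\in\mathbb Z^{m\times n}$, biases $b\in\mathbb Z^m$, a readout $c\in[-1,1]^m$, a bit-width $k$, and a scale $q\ge2$ that is a power of two. Put $T=2^k$ and $\varphi(t)=\max\{0,\min\{T-1,t\}\}$. The *accumulator* of neuron $i$ is $p_i(x)=W_ix+b_i$. The real-valued and quantized interpretations are

$$
[\![f]\!]_{\mathbb R}(x)=\frac1m\sum_i c_i\,\varphi\big(p_i(x)/q\big),\qquad
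[\![f]\!]_{\text{int-}k}(x)=\frac1m\sum_i c_i\,\varphi\big(\lfloor p_i(x)/q+\tfrac12\rfloor\big).
$$

Rounding by a plain bit-shift is the same operation after a change of the bias by $q/2$. The *quantization error* is

$$
\mathrm{err}(x)=[\![f]\!]_{\text{int-}k}(x)-[\![f]\!]_{\mathbb R}(x)=\frac1m\sum_i c_i\,r_i(x),
$$

where $r_i\in[-\frac12,\frac12]$ is a function of $p_i$. Inputs range over a ball $X=\{x\in\mathbb Z^n:\|x-x_0\|_\infty\le R\}$ contained in $\{0,\dots,T-1\}^n$.

### Verification of quantized neural networks

Exact methods encode the network in bit-vector logic (Henzinger, Lechner, and Žikelić 2021) or as an integer program (Mistry, Saha, and Biswas 2022). Bounds on the quantization error are computed by Zhang, Song, and Sun (2023) and by Debbas, Goubault, and Putot (2026). For real-valued networks, the main tools are branch-and-bound (Bunel et al. 2018), multi-neuron relaxations (Singh et al. 2019), and semidefinite relaxations (Raghunathan, Steinhardt, and Liang 2018). The last can be strengthened by the hierarchy of Lasserre (2001).

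### Certificates

A linear space $V$ of functions $\mathbb Z^n\to\mathbb R$ is *invariant* if it is closed under all integer translations.

**Definition.** A *certificate* for the claim that $E(x)\le\theta$ on $X$ consists of convex sets $K_1,\dots,K_S$ that cover $X$ and invariant spaces $V_1,\dots,V_S$. On each $K_j\cap X$, the function $\theta-E$ must equal a finite sum of squares of members of $V_j$. The *size* of the certificate is $SN$, where $N$ is the largest dimension of a restriction $V_j|_X$.

Coefficients are unrestricted, and the identities only have to be true. They need not be derived.

Call the inputs, the accumulators and their partial sums *wires*. Let $V_{(D)}$ be spanned by all functions that depend on at most $D$ wires. Wires are affine in $x$, so $V_{(D)}$ is invariant. For our parameters its dimension on $X$ is $m^{O(D)}$.

Consider any encoding in which each variable, and the slack of each inequality, is a function of $O(1)$ wires. This holds for the rounded value, the phase and the bits of a neuron, and for the carries of its two-operand adders. Substitute the true values into a degree-$D$ Lasserre proof of an upper bound. The equations vanish, and each slack becomes the square of a function of $O(1)$ wires. The result is a sum of squares from $V_{(O(D))}$.

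The same applies to valid inequalities among the accumulators and outputs of $D$ neurons. Branching on a threshold for an input or a neuron splits the input space into half-spaces. Hence branch-and-bound with $S$ leaves and any of these bounds yields a certificate of size $S\,m^{O(D)}$.

### Limitations of neural network verification

Salman et al. (2019) identified a barrier for single-neuron convex relaxations. Soltanalian (2026) showed that exact verification of real-valued networks remains hard after parameter noise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Goldwasser et al. (2022) obtain obstacles to certification from undetectable backdoors, using the hardness of detecting periodic structure (Bruna et al. 2021). Our results use no complexity assumption, but they concern a class of proofs rather than all algorithms.

Our positivity argument builds on the equivalence-class construction of Grigoriev (2001) and Schoenebeck (2008) for sparse parity constraints. For related dense problems, Ghosh et al. (2020) prove degree $n^{\Omega(1)}$ lower bounds with at most $n^{3/2-\varepsilon}$ constraints. Diakonikolas et al. (2024) reach degree $(\log n)^{1/2-o(1)}$ for non-Gaussian component analysis. Neither treats branching.

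Invariant spaces underlie the theory of symmetric semidefinite lifts (Lee et al. 2014; Fawzi, Saunderson, and Parrilo 2015). There the group preserves the feasible set, whereas translations preserve neither $X$ nor a branch. Our filter has antecedents in subspace methods of signal processing (Schmidt 1986; Uecker et al. 2014). The removal of long relations by a hitting set follows size-width arguments (Ben-Sasson and Wigderson 2001).

## Hardness of Certifying the Quantization Error

Fix a constant $\kappa\ge1$. Asymptotic notation refers to $n\to\infty$, with constants depending on $\kappa$. We assume the following.

- **(A1)** $n\le m\le n^\kappa$, $\ \sqrt n\le q\le\kappa\sqrt n$, and $|W_{ij}|\le\kappa$.
- **(A2)** The weights are independent. With $W'$ an independent copy and $v_{ij}=\Pr[W_{ij}-W'_{ij}=1]$, every row satisfies $\sum_jv_{ij}\ge n/\kappa$.
- **(A3)** $R=8d^8$ for an integer $d$ with $\log^3m\le d\le n/(32\kappa)$.

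Stochastic rounding of a weight with fractional part $\alpha$ gives $v_{ij}=\alpha(1-\alpha)$. So (A2) holds for the stochastic rounding of any real matrix in which a constant fraction of each row stays away from the integers.

Neuron $i$ is *active* if $0<p_i(x_0)/q<T-1$. It is *borderline* if $p_i(x_0)/q$ is within $dR$ of $0$ or $T-1$. Let $\beta$ be the fraction of borderline neurons. The first-order bound is

$$
\omega=\frac1{2m}\sum_{i\text{ active}}|c_i| .
$$

**Theorem 1 (Optimality of the first-order bound).** *Assume (A1)–(A3). With probability $1-o(1)$ over $W$, the following holds for all $k,b,c$ and $x_0$. If $\mathrm{err}\le\theta$ has a certificate of size $\Sigma$ on $X$, then*

$$
\theta\ \ge\ \omega-\beta-O\!\left(\frac{\log\Sigma\,\log m}{d}\right)-o(1).
$$

*Conversely, if the spectral norm of $W$ is at most $\kappa\sqrt m$, then $\mathrm{err}\le\omega+\beta/2+\kappa^2/d^2$ has a certificate of size $m^{O(1)}$, without branching and with squares from $V_{(1)}$.*

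The lower bound follows from a statement about dense linear forms modulo $q$. For $u\in(\mathbb R/\mathbb Z)^d$, let $\|u\|$ be the largest distance of a coordinate from $\mathbb Z$. For $a\in\mathbb Z_q^m$, let $|a|$ be its *weight*, the number of nonzero entries. A matrix $A\in\mathbb Z^{m\times d}$ is *$s$-separated* if

$$
\|A^{\mathsf T}a/q\|>8/d\qquad\text{whenever }1\le|a|\le4s .
$$

**Theorem 2 (Periodic objectives).** *Let $d$ be sufficiently large, let $m,q\ge2$ and $s\ge1$ be integers with $(mq)^s\le e^d$, and let $A$ be $s$-separated. Let $f_1,\dots,f_m:\mathbb Z\to[-1,1]$ be $q$-periodic. Put $\Omega=\{0,\dots,8d^8-1\}^d$, and let $K$ be convex with $|K\cap\Omega|\ge|\Omega|/S$.*

*Let $V$ be an invariant space on $\mathbb Z^d$ with $\dim V|_\Omega\le N$ that contains all $q$-periodic functions of each $A_iz$. If $\theta-\frac1m\sum_if_i(A_iz)$ is a sum of squares from $V$ on $K\cap\Omega$, then*

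$$
\theta\ \ge\ \frac1m\sum_i\max f_i-\frac{8\ln(NS)+32}{s}-\frac{2(s+1)}m-2^{-d}.
$$

*Proof sketch.* Convexity lets us find inside $K$ a long iterated difference set of a dense set $B$. We average the orthogonal projection onto $V$ over translations of a window built from $B$. This gives a convolution operator that fixes every member of $V$. Its symbol lies in $[0,1]$ and is below $\frac12$ outside $O(NS)$ small balls.

Iterating the operator shows that every bounded member of $V$ has its local spectrum near those balls, up to a tiny error. The functions squared in a certificate are automatically bounded. They can therefore detect only $\mathrm{poly}(N,S)$ sparse combinations of the residues $A_iz\bmod q$. We discard a few rows to destroy all long combinations among these. A signed measure then assigns almost every residue its maximizing value, while remaining essentially nonnegative on the squares. ∎

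Theorem 1 is informative when $\beta$ is small, which calls for $2^k\gg d^9$. Thus $k$ bits support a lower bound that is doubly exponential in $\Omega(k)$, from $k=\Theta(\log\log m)$ until $d$ reaches $\Theta(n)$. Every true claim has a certificate of size $|X|=\exp(O(n\log n))$. For $d=\Theta(n)$, our exponent is therefore optimal up to a factor $O(\log^2n)$.

## Separating Quantized from Real-Valued Verification

In a *random network*, $q\in[\sqrt n,2\sqrt n)$ and all parameters are independent. The weights are uniform in $\{-1,0,1\}$, the biases are uniform integers in $[-4qT,4qT)$, and the readout entries are uniform signs. The center $x_0$ is fixed in advance. Put $y_0=[\![f]\!]_{\mathbb R}(x_0)$ and

$$
\Delta=d\,\big(R\sqrt{n/m}+R^2T^{-1/3}\big).
$$

**Theorem 3 (Separation).** *Consider a random network satisfying (A1) and (A3) for a sufficiently large constant $\kappa$, with $T\ge d^{60}$. With probability $1-o(1)$:*

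1. *If $m\ge n\log^2n$, then $|\mathrm{err}|=o(1)$ on $X$, but every certificate for $\mathrm{err}\le1/20$ has size $\exp(\Omega(d/\log m))$.*
2. *If $m\ge nd^{20}$, then both interpretations stay within $2\Delta=o(1)$ of $y_0$ on $X$. The two claims $\pm([\![f]\!]_{\mathbb R}-y_0)\le\Delta$ have certificates of size $m^{O(1)}$. Every certificate for either claim $\pm([\![f]\!]_{\text{int-}k}-y_0)\le1/20$ has size $\exp(\Omega(d/\log m))$.*

With $d=\lceil\log^3m\rceil$, the lower bound is $m^{\Omega(\log m)}$ at $k=\Theta(\log\log m)$. With $d=\Theta(n)$, it is $\exp(\Omega(n/\log n))$ at $k=\Theta(\log n)$.

Now classify inputs by the sign of the output. A certificate of robustness proves that the output multiplied by $-\mathrm{sign}(y_0)$ is at most $0$ on $X$.

**Corollary 4 (Bits needed to prove robustness).** *Fix $0<\eta<1/16$. Consider a random network with $m=n^2$, $d=\lfloor m^{\eta/40}\rfloor$, $R=8d^8$ and $k\ge(\frac38+\eta)\log_2m$. With probability $1-o(1)$, both interpretations are robust on $X$, and the real-valued one has a polynomial-size certificate. The quantized one has a polynomial-size certificate if $k\ge(\frac12+\eta)\log_2m$, and needs size $\exp(m^{\Omega(\eta)})$ if $k\le(\frac12-\eta)\log_2m$.*

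## Conclusion

For shallow networks with randomly quantized weights and few borderline neurons, small branch-and-bound and sum-of-squares proofs gain essentially nothing from an exact model of rounding. The errors of a wide random network do cancel, but these methods cannot prove it.

The results are asymptotic. The exponents are not optimized, and we claim nothing for a particular width such as 8 bits. We also do not cover clause learning, auxiliary variables for the readout sum, or proofs that multiply the negated specification by a non-constant polynomial. Constant bit-widths and several hidden layers remain open.

## References

- Alsmann, E.; Lange, M.; Sälzer, M. 2026. The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537.
- Ben-Sasson, E.; Wigderson, A. 2001. Short proofs are narrow: resolution made simple. *J. ACM* 48.
- Bruna, J.; Regev, O.; Song, M. J.; Tang, Y. 2021. Continuous LWE. *STOC*.
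- Bunel, R.; et al. 2018. A unified view of piecewise linear neural network verification. *NeurIPS*.
- Debbas, R.; Goubault, É.; Putot, S. 2026. Zonotopic analysis of quantization error in neural networks. arXiv:2611.24648.
- Diakonikolas, I.; Karmalkar, S.; Pang, S.; Potechin, A. 2024. Sum-of-squares lower bounds for non-Gaussian component analysis. *FOCS*.
- Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bull. AMS* 51.
- Fawzi, H.; Saunderson, J.; Parrilo, P. 2015. Equivariant semidefinite lifts and sum-of-squares hierarchies. *SIAM J. Optim.* 25.
- Ghosh, M.; Jeronimo, F. G.; Jones, C.; Potechin, A.; Rajendran, G. 2020. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*.
- Giacobbe, M.; Henzinger, T. A.; Lechner, M. 2020. How many bits does it take to quantize your neural network? *TACAS*.
- Goldwasser, S.; Kim, M. P.; Vaikuntanathan, V.; Zamir, O. 2022. Planting undetectable backdoors in machine learning models. *FOCS*.
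- Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.* 259.
- Henzinger, T. A.; Lechner, M.; Žikelić, Đ. 2021. Scalable verification of quantized neural networks. *AAAI*.
- Huxley, M. N. 1968. The large sieve inequality for algebraic number fields. *Mathematika* 15.
- Jacob, B.; et al. 2018. Quantization and training of neural networks for efficient integer-arithmetic-only inference. *CVPR*.
- Lasserre, J. B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.
- Lee, J. R.; Raghavendra, P.; Steurer, D.; Tan, N. 2014. On the power of symmetric LP and SDP relaxations. *CCC*.
- Mistry, S.; Saha, I.; Biswas, S. 2022. An MILP encoding for efficient verification of quantized deep neural networks. *IEEE TCAD* 41.
- Raghunathan, A.; Steinhardt, J.; Liang, P. 2018. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*.
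- Salman, H.; et al. 2019. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*.
- Schmidt, R. 1986. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34.
- Schoenebeck, G. 2008. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.
- Singh, G.; Ganvir, R.; Püschel, M.; Vechev, M. 2019. Beyond the single neuron convex barrier for neural network certification. *NeurIPS*.
- Soltanalian, M. 2026. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
- Uecker, M.; et al. 2014. ESPIRiT: an eigenvalue approach to autocalibrating parallel MRI. *Magn. Reson. Med.* 71.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Zhang, Y.; Song, F.; Sun, J. 2023. QEBVerif: quantization error bound verification of neural networks. *CAV*.

# Appendix

## Proof of Theorem 2

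Write $\mathbf e(t)=\exp(2\pi it)$ and $\chi_u(z)=\mathbf e(u\cdot z)$. For finitely supported $h$, put $\hat h(u)=\sum_zh(z)\overline{\chi_u(z)}$. For a set $C$, let $jC$ denote its $j$-fold sumset.

We use the multidimensional large sieve (Huxley 1968). If $h$ is supported on a cube of $\rho^d$ lattice points, $0<\delta\le\frac12$, and the points $u_j$ have pairwise distances greater than $\delta$, then

$$
\sum_j|\hat h(u_j)|^2\le(\rho^{1/2}+\delta^{-1/2})^{2d}\sum_z|h(z)|^2. \tag{1}
$$

Since $K\cap\Omega$ is nonempty, $\theta\ge-1$. Also $s\le d$. The conclusion is thus trivial unless $\theta\le1$ and $N\le e^d$, which we assume. Put $\ell=d^2$. A quantity is *negligible* if its absolute value is at most $2^{-d^2+O(d\log d)}$.

*Step 1: A difference set inside $K$.* Let $\lambda=8d^5$. Each residue class modulo $\lambda$ contains $d^{3d}$ points of $\Omega$. So for some $z_0\in\{0,\dots,\lambda-1\}^d$, the set

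$$
B=\{y\in\{0,\dots,d^3-1\}^d: z_0+\lambda y\in K\}
$$

has at least $d^{3d}/S$ elements.

Choose $y_0,\dots,y_e\in B$ that span a simplex of maximum volume in the affine hull of $B$. Every point of $B$ has barycentric coordinates in $[-1,1]$, since otherwise exchanging a vertex would increase the volume. Choose integers $\lambda_j\ge4\ell^2$ with sum $\lambda$. This is possible because $4d^4(d+1)\le\lambda$. Put $z_1=z_0+\sum_j\lambda_jy_j$ and $U=2\ell^2(B-B)$.

An element of $U$ has the form $\sum_j\alpha_jy_j$ with $\sum_j\alpha_j=0$ and $|\alpha_j|\le4\ell^2$. Hence each point of $z_1+U$ is an integer point in the convex hull of the points $z_0+\lambda y_j$. It therefore lies in $K\cap\Omega$.

Move the origin to $z_1$. This preserves $V$ and each $\max f_i$. Translate $B$ so that $0\in B$, which preserves $U$. Now $\dim V|_U\le N$ and $|U|=2^{O(d\log d)}$, and the sum-of-squares identity holds on $U$.

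*Step 2: The window.* Let $\nu$ be the uniform distribution on $B$, and let $\mu$ be its $\ell$-fold convolution, with support $Y=\ell B\subseteq U$. Put $\Gamma=\{u:|\hat\nu(u)|\ge\frac12\}$. This set is symmetric and contains $0$. Outside it, $|\hat\mu|\le2^{-\ell}$.

Apply (1) to $\nu$ with $\rho=d^3$ and $\delta=1/d$. The right side is at most $(1+1/d)^{2d}S\le e^2S$. So $\Gamma$ contains at most $4e^2S\le30S$ points with pairwise distances greater than $1/d$. Consequently it is covered by at most $30S$ closed balls of radius $1/d$.

*Step 3: The filter.* Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the complex span of $V|_Y$, written as $(\Pi h)(y)=\sum_{y'}\Pi(y,y')h(y')\mu(y')$. Define the convolution operator

$$
(\mathcal Th)(z)=\sum_{y,y'\in Y}\mu(y)\mu(y')\,\Pi(y,y')\,h(z-y+y').
$$

If $F\in V$, then $y'\mapsto F(z-y+y')$ belongs to $V$, so the sum over $y'$ returns $F(z)$. Hence $\mathcal TF=F$. Moreover $\mathcal T\chi_u=g(u)\chi_u$, where

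$$
g(u)=\|\Pi\chi_u\|_{L^2(\mu)}^2\in[0,1].
$$

Put $\mathcal E=\{u:g(u)\ge\frac12\}$. It contains $0$, because $V$ contains the constants.

Suppose $u_1,\dots,u_M\in\mathcal E$ have all pairwise differences outside $\Gamma$. The Gram matrix of their characters in $L^2(\mu)$ has norm at most $1+M2^{-\ell}$. Since $\Pi$ has rank at most $N$,

$$
M/2\le\sum_j\|\Pi\chi_{u_j}\|^2\le N(1+M2^{-\ell})\le N+M/8 .
$$

So $M\le3N$, and a maximal such family shows that $\mathcal E$ is covered by $3N$ translates of $\Gamma$. Therefore

$$
G=\mathcal E+\Gamma
$$

contains $\Gamma$ and is covered by at most $2700NS^2$ balls of radius $2/d$.

*Step 4: Localization.* Call a finite vector $F$ of members of $V$ *bounded* if its Euclidean norm satisfies $|F|^2\le2$ on $U$. We claim that for bounded $F$,

$$
|\widehat{F\mu}(u)|\le2|U|\,2^{-\ell}\qquad\text{for all }u\notin G. \tag{2}
$$

Let $F_1=\mathcal T^\ell(F\mathbf 1_U)$. At a point of $Y$, the operator $\mathcal T^\ell$ reads only values in $Y+\ell(Y-Y)\subseteq U$. Thus $F_1=F$ on $Y$, and

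$$
\widehat{F\mu}(u)=\int\widehat{F_1}(u')\,\hat\mu(u-u')\,du',\qquad|\widehat{F_1}(u')|\le2|U|\,g(u')^\ell .
$$

If $u\notin G$, then each $u'$ satisfies $u'\notin\mathcal E$ or $u-u'\notin\Gamma$. Either case gives a factor $2^{-\ell}$, which proves (2).

*Step 5: Removing long relations.* Put $\tau(a)=A^{\mathsf T}a/q\bmod1$. Call $a\in\mathbb Z_q^m$ *visible* if $|a|\le2s$ and $\tau(a)\in G-G$. The set $G-G$ is covered by at most $(2700NS^2)^2$ balls of radius $4/d$. By separation, each ball contains $\tau(a)$ for at most one $a$ of weight at most $2s$. The number of visible vectors is therefore at most $\exp(4\ln(NS)+16)$.

In any family of vectors of weight at least $s$, some index lies in the support of at least a fraction $s/m$ of them. Deleting such indices greedily leaves a set $I\subseteq\{1,\dots,m\}$ with

$$
m-|I|\le\frac ms\big(4\ln(NS)+16\big)+1 \tag{3}
$$

such that

$$
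\text{every visible vector supported in }I\text{ has weight less than }s. \tag{4}
$$

Let $H$ be the set of vectors supported in $I$ of weight at most $s$. Then $|H|\le(mq)^s\le e^d$. For $t\in\mathbb Z_q^m$ define

$$
\Lambda_t(h)=\sum_zh(z)\,\mu(z)^2\sum_{a\in H}\mathbf e\big(a\cdot(Az-t)/q\big).
$$

This functional depends only on $h|_Y$. It is real on real functions because $H=-H$.

*Step 6: Positivity.* We show that for every $t$ and every bounded $F$,

$$
\Lambda_t(|F|^2)\ge-\text{negligible}. \tag{5}
$$

Take a multiple $Q>8d^8$ of $q$, let $\mathbb T=(Q^{-1}\mathbb Z/\mathbb Z)^d$, and put $\Psi=\widehat{F\mu}$. Parseval's identity modulo $Q$ gives

$$
\Lambda_t(|F|^2)=Q^{-d}\sum_{u\in\mathbb T}\sum_{a\in H}\mathbf e(-a\cdot t/q)\ \Psi(u-\tau(a))\cdot\overline{\Psi(u)}.
$$

We have $|\Psi|\le\sqrt2$. By (2), the terms with $u\notin G$ or $u-\tau(a)\notin G$ contribute a negligible amount.

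For $u,u'\in G\cap\mathbb T$, write $u\sim u'$ if $u-u'=\tau(a)$ for some $a\in H$. This $a$ is unique by separation. The relation is reflexive and symmetric. If $a$ witnesses $u\sim u'$ and $a'$ witnesses $u'\sim u''$, then $a+a'$ is visible and supported in $I$. By (4) it belongs to $H$. Thus $\sim$ is an equivalence relation.

In each class $C$ choose a base point $u_C$, and let $a_u$ witness $u\sim u_C$. By separation, the witness for $u\sim u'$ is $a_u-a_{u'}$. The remaining terms therefore add up to

$$
Q^{-d}\sum_C\Big|\sum_{u\in C}\mathbf e(a_u\cdot t/q)\,\Psi(u)\Big|^2\ge0,
$$

which proves (5).

*Step 7: The residues are pinned.* Let $i\in I$ and $j\in\mathbb Z_q$. Multiplying the inner sum of $\Lambda_t$ by $\mathbf e(j(A_iz-t_i)/q)$ replaces $H$ by its translate by $j$ in coordinate $i$. A vector $a$ in the symmetric difference of these two sets is supported in $I$ and has weight $s$ or $s+1$. By (4) it is not visible, so $\tau(a)\notin\Gamma-\Gamma$. Parseval's identity then gives $|\sum_z\mu(z)^2\chi_{\tau(a)}(z)|\le2^{-\ell}$.

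Expanding $f_i$ in its $q\le e^d$ characters, we obtain

$$
\Lambda_t\big(f_i(A_iz)\big)=f_i(t_i)\,\Lambda_t(1)+\text{negligible}\qquad(i\in I). \tag{6}
$$

For the other indices, apply (5) to $\sqrt{1+f_i(A_iz)}\in V$:

$$
\Lambda_t\big(f_i(A_iz)\big)\ge-\Lambda_t(1)-\text{negligible}\qquad(i\notin I). \tag{7}
$$

*Step 8: Normalization.* Let $t_i^*$ maximize $f_i$. For $J\subseteq\{1,\dots,m\}$, let $\zeta(J)$ be the mean of $\Lambda_t(1)$ when $t$ is uniform on $J$ and equals $t^*$ elsewhere. Averaging keeps exactly the terms whose vector $a$ vanishes on $J$. Hence $\zeta$ is a polynomial of degree at most $s$ in the indicator vector of $J$, and

$$
\zeta(\{1,\dots,m\})=\sum_z\mu(z)^2\ge1/|U| .
$$

By Möbius inversion, this value equals

$$
\sum_{|J|\le s}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\zeta(J'),
$$

a sum of at most $(2m+1)^s=2^{O(d)}$ terms. So some $t$ that differs from $t^*$ in at most $s$ places has $|\Lambda_t(1)|\ge2^{-O(d\log d)}$. By (5) with $F=1$, this value is positive.

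*Step 9: Conclusion.* On $U$ we have $\theta-\frac1m\sum_if_i(A_iz)=|F|^2$ for a vector $F$ of members of $V$. The left side is at most $2$, so $F$ is bounded. Apply $\Lambda_t$ with the $t$ of Step 8, use (5)–(7), and divide by $\Lambda_t(1)$. All but at most $m-|I|+s$ indices contribute $\max f_i$, and the others contribute at least $-1$. Hence

$$
\theta\ge\frac1m\sum_i\max f_i-\frac{2(m-|I|+s)}m-2^{-d}.
$$

Together with (3), this proves the theorem. ∎

## Proof of Theorem 1

*A separated family of inputs.* Partition the $n$ input coordinates into $d$ blocks of size at most $2n/d$, and choose independent uniform signs $\sigma_j$. Define $P\in\mathbb Z^{n\times d}$ by $P_{jl}=\sigma_j$ if $j$ is in block $l$, and $P_{jl}=0$ otherwise. Put

$$
A=WP,\qquad s=\Big\lfloor\frac d{20\kappa\ln(mq)}\Big\rfloor=\Theta(d/\log m).
$$

We show that with probability $1-o(1)$, all $|A_{il}|\le q$ and $A$ is $s$-separated. For the first property, Hoeffding's inequality gives $\Pr[|A_{il}|>q]\le2e^{-d/(4\kappa^2)}$. A union bound applies because $d\ge\log^3m$.

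For separation, fix the signs, a vector $a\ne0$, and an index $i$ with $a_i\ne0$. Each $v_{ij}$ is at most $\frac14$, since it is at most the product of the probabilities that $W_{ij}$ is even and that it is odd. So the sum of $v_{ij}$ over a block is at most $n/(2d)$. By (A2), it is at least $v=n/(2\kappa d)\ge16$ for at least $d/\kappa$ blocks. Call these blocks *rich*.

Let $\alpha=\|a_i/q\|\ge1/q$, and let $h$ be the least positive integer with $h\alpha\ge v^{-1/2}$. Then $h\alpha\le\frac12$ and $h\le1+q/\sqrt v=O(\sqrt d)$. For every real $\xi$,

$$
|\mathbb E\,\mathbf e(\xi W_{ij})|^2\le1-4v_{ij}\sin^2(\pi\xi)\le\exp(-16v_{ij}\|\xi\|^2).
$$

Let $\tau_l$ be coordinate $l$ of $A^{\mathsf T}a/q$. For a rich block, independence gives $|\mathbb E\,\mathbf e(h\tau_l)|\le e^{-8}$. On the event $\|\tau_l\|\le8/d$, we have $\cos(2\pi h\tau_l)\ge0.9$ for large $d$. That event therefore has probability at most $2/3$.

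The $\tau_l$ are independent, so $\Pr[\|A^{\mathsf T}a/q\|\le8/d]\le(2/3)^{d/\kappa}$. There are at most $(mq)^{4s}\le e^{d/(5\kappa)}$ vectors of weight at most $4s$. A union bound proves separation. Hence, with probability $1-o(1)$ over $W$, a suitable $P$ exists. It does not depend on $k,b,c$ or $x_0$.

*Lower bound.* The map $z\mapsto x_0+Pz$ sends $\Omega$ into $X$. Pull a certificate of size $\Sigma=SN$ back along it. Convexity and invariance are preserved, and dimensions do not increase. One of the convex sets contains at least $|\Omega|/S$ points of $\Omega$. Add to its space all functions of a single form $A_iz$. This increases the dimension on $\Omega$ by $m^{O(1)}$.

On $\Omega$ we have $|A_iz|/q<dR$. A neuron that is not borderline therefore stays on one linear piece of $\varphi$. If it is not active, then $r_i=0$. If it is active, then $c_ir_i=f_i(A_iz)$ for a $q$-periodic $f_i$ with $\max f_i\ge|c_i|(\frac12-\frac1q)$. Set $f_i=0$ for all other neurons. Then

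$$
\theta+\frac\beta2-\frac1m\sum_if_i(A_iz)=(\theta-\mathrm{err})+\frac1m\sum_{i\text{ borderline}}\Big(\frac12+c_ir_i\Big).
$$

Each term of the last sum is a nonnegative function of $A_iz$, and hence a square from the enlarged space. Theorem 2 gives

$$
\theta+\frac\beta2\ge\omega-\frac\beta2-\frac1q-O\Big(\frac{\log\Sigma+\log m}s\Big)-\frac{2(s+1)}m-2^{-d}.
$$

Both $(\log m)/s$ and $s/m$ tend to zero. This proves the lower bound.

*Upper bound.* Write $E\preceq E'$ if $E'-E$ is a sum of squares from $V_{(1)}$ on $X$. Any true inequality between functions of one wire holds in this sense. Put $\xi_i=W_i(x-x_0)/q$. If $W$ has spectral norm at most $\kappa\sqrt m$, then

$$
\frac1m\sum_i\xi_i^2\ \preceq\ \frac{\kappa^2}n\|x-x_0\|_2^2\ \preceq\ \kappa^2R^2, \tag{8}
$$

because the first difference is a positive semidefinite quadratic form in $x-x_0$.

We have $c_ir_i\preceq|c_i|/2$ for active neurons and $c_ir_i\preceq\frac12$ for borderline ones. For any other neuron, $r_i=0$ unless $|\xi_i|>dR$, so $c_ir_i\preceq\xi_i^2/(dR)^2$. Summing and using (8) gives $\mathrm{err}\preceq\omega+\beta/2+\kappa^2/d^2$. ∎

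## Proofs of Theorem 3 and Corollary 4

All estimates below hold with probability $1-o(1)$. Assumption (A2) holds because $v_{ij}=2/9$. A matrix with independent, centered, uniformly bounded entries has spectral norm $O(\sqrt m+\sqrt n)$ with high probability (Vershynin 2018, Theorem 4.4.5). So (8) is available.

*The first-order bound is large.* The variance of $W_ix_0/q$ is at most $T^2$, so $|W_ix_0/q|\le3T$ with probability at least $8/9$. Given this, the bias makes neuron $i$ active with probability $\frac18-o(1)$. The neurons are independent, and thus $\omega\ge\frac1{18}-o(1)$. Also $\mathbb E\beta=O(dR/T)=o(1)$. By Theorem 1, applied to $c$ and to $-c$,

$$
\text{every certificate for }\pm\mathrm{err}\le\tfrac1{20}+o(1)\text{ has size }\exp(\Omega(d/\log m)). \tag{9}
$$

*The true error is small.* Condition on $W$ and $b$. For each $x$, Hoeffding's inequality over $c$ gives $\Pr[|\mathrm{err}(x)|>\varepsilon]\le2e^{-2\varepsilon^2m}$. A union bound over the $(2R+1)^n$ inputs yields

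$$
\max_X|\mathrm{err}|\le\sqrt{n\ln(2R+1)/m}\le\Delta . \tag{10}
$$

The middle expression is $o(1)$ when $m\ge n\log^2n$. With (9), this proves part 1.

*The real-valued network has a short certificate.* Let $\gamma=\frac1{mq}\sum_{i\text{ active}}c_iW_i$. The signs $c_i$ are independent of the rest, so $\mathbb E\|\gamma\|_1\le n/(q\sqrt m)\le\sqrt{n/m}$.

Put $M=T^{1/3}$. Call a neuron *near* if $p_i(x_0)/q$ is within $M$ of a breakpoint, and let $\beta'$ be the fraction of near neurons. Then $\mathbb E\beta'=O(M/T)$.

Linearize $\varphi$ at $p_i(x_0)/q$, with slope $1$ for active neurons and slope $0$ otherwise. The remainder has absolute value at most $|\xi_i|$. It vanishes if the neuron is not near and $|\xi_i|\le M$. It is therefore at most $\xi_i^2/M+M\cdot\mathbf 1[i\text{ near}]$ in absolute value. Using (8), and then Markov's inequality,

$$
\pm\big([\![f]\!]_{\mathbb R}-y_0\big)\ \preceq\ R\|\gamma\|_1+\kappa^2R^2/M+\beta'M\ \le\ \Delta. \tag{11}
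$$

Under the assumptions of part 2, $\Delta=O(1/d)$. Equations (10) and (11) give the stated ranges and the short certificates. Adding (11) to a certificate for $\pm([\![f]\!]_{\text{int-}k}-y_0)\le\frac1{20}$ gives a certificate for $\pm\mathrm{err}\le\frac1{20}+\Delta$. Its size is larger by a factor of at most $m^{O(1)}$. Now (9) proves part 2. ∎

*Proof of Corollary 4.* The assumptions of Theorem 3(2) hold, and $\Delta=O(d^{17}m^{-1/8})=O(m^{\eta/2-1/8})$.

Chebyshev's inequality gives $|y_0|\le T\log m/\sqrt m$. Each neuron has real-valued output at least $T/2$ with probability at least $\frac89\cdot\frac1{16}$, so at least $m/20$ neurons do. We use the Littlewood–Offord inequality (Erdős 1945): a sum of $j$ independently signed numbers of magnitude at least $1$ lies in any given unit interval with probability $O(j^{-1/2})$. It gives

$$
|y_0|\ge\frac{T}{\sqrt m\,\log m}\ge\frac{m^{\eta-1/8}}{\log m}>2\Delta .
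$$

Both interpretations are therefore robust, and (11) certifies the real-valued one.

If $T\ge m^{1/2+\eta}$, then $|y_0|>\Delta+\frac12$. In this case (11) and $\pm\mathrm{err}\preceq\frac12$ certify the quantized network. If $T\le m^{1/2-\eta}$, then $|y_0|=o(1)$. A certificate of robustness is then a certificate for one of the claims $\pm([\![f]\!]_{\text{int-}k}-y_0)\le\frac1{20}$. By Theorem 3(2), its size is $\exp(\Omega(d/\log m))=\exp(m^{\Omega(\eta)})$. ∎
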